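# Multivariate Chebyshev Polynomials of Arbitrary Degree on the Ball and the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best uniform approximation of a monomial by polynomials of lower degree. Dressler, Foucart, Joldes, de Klerk, Lasserre, and Xu proposed a convergent semidefinite hierarchy for this problem, solved it for $x_1^2x_2^2x_3$ on the euclidean ball and for $x_1^2x_2x_3$ on the simplex, and conjectured that signatures on the ball are supported on the sphere. We solve the problem for $x_1^2x_2^2x_3^N$ on the ball and for $x_1^Nx_2x_3$ on the simplex for every $N$, and we find a closed form for $x_1^qx_2^qx_3^N$ when $q$ is odd and $N$ is large. In each dimension $d\ge3$, we prove the conjecture up to finitely many possible exceptions, none of degree below $3d(d+1)/2$. For the same monomials in three variables, we show that the hierarchy on the ball is exact at a finite level.

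## 1. Introduction

Let $\mathcal P_n$ be the space of univariate polynomials of degree at most $n$, and let $T_n(\cos\theta)=\cos(n\theta)$. No monic polynomial of degree $n$ has a smaller uniform norm on $[-1,1]$ than $2^{1-n}T_n$. To state the multivariate analog, write $\mathcal P_n^d$ for the $d$-variate polynomials of total degree at most $n$. Given $m_k(x)=x_1^{k_1}\cdots x_d^{k_d}$, with positive exponents and degree $n=|k|$, one asks for
$$E(k,\Omega)=\min_{p\in\mathcal P_{n-1}^d}\|m_k-p\|_\Omega .$$
Any optimal $P=m_k-p$ is called a Chebyshev polynomial. Our domains are the euclidean ball $B=\{x:\|x\|_2\le1\}$ and the simplex $S=\{x\ge 0: x_1+\dots+x_d\le1\}$.

Our starting point is the article [2] of Dressler et al., which we strengthen in three respects.

- **Explicit solutions.** Theorems 10 and 11 of [2] treat $k=(2,2,1)$ on $B$ and $k=(2,1,1)$ on $S$. We treat $(2,2,N)$ on $B$ and $(N,1,1)$ on $S$ for all $N$, by means of a single sequence of Zolotarev-type polynomials. For odd $q$ and large $N$, we also obtain $E((q,q,N),B)=2^{1-n-q}\cos^{-n}(\pi/2n)$.
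- **The sphere conjecture.** It is conjectured in [2, Section 4.1] that signatures for monomials on $B$ lie on $\partial B$. We prove this for all but finitely many $k$ in each dimension $d\ge3$. For $d=3$, every monomial of degree at most $17$ is covered.
- **Finite convergence.** Theorem 9 of [2] states that the Moment-SOS bounds tend to $E(k,\Omega)$. On the ball, and for the trivariate monomials just mentioned, we show that they reach it.

Section 2 collects earlier results. Section 3 locates the signatures, Section 4 deduces finite convergence, and Section 5, which is independent of these two, contains the explicit solutions. Section 6 records what remains open.

## 2. Prior Knowledge

### 2.1 Signatures

We identify an extremal signature with its weights. Thus a *signature for $m_k$* is a finitely supported signed measure $\mu$ on $\Omega$, of total variation one, that annihilates $\mathcal P_{n-1}^d$ and satisfies $\mu(m_k)=E(k,\Omega)$. Signatures exist, see [11, Section 2.2]. Since $\mu(P)=\|P\|_\Omega$ for every Chebyshev polynomial $P$, we have
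$$P=E(k,\Omega)\operatorname{sgn}\mu\quad\text{on }\operatorname{supp}\mu. \tag{1}$$

### 2.2 Reductions by symmetry

Averaging over sign changes yields a Chebyshev polynomial on $B$ with the same parity as $m_k$ in each variable. We call it *reduced*. Apart from $m_k$, it only has terms of degrees $n-2,n-4,\dots$. If $k_1=k_2$, it can also be taken symmetric in $x_1,x_2$.

The substitution $x_j\mapsto x_j^2$ gives $E(k,S)=E(2k,B)$, see [14, Proposition 2.4]. A signature for $m_k$ on $S$ lifts to one for $m_{2k}$ on $B$ by spreading each atom evenly over its preimages.

### 2.3 Known Chebyshev polynomials

The bivariate problem was solved by Gearhart [4] on the disk and by Newman and Xu [8] on the triangle; see also Reimer [10]. In more variables, the first results are due to Andreev and Yudin [1]. Moale and Peherstorfer [7] handled the family $x_1\cdots x_{d-1}x_d^N$ on the ball and the sphere by reduction to one variable. Xu [14] found, among other values, $E((2,2,2),B)=1/72$ and $E((4,4,4),B)$, with signatures on the sphere. The two cases of [2] complete the trivariate results that we rely on for comparison.

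### 2.4 The Moment-SOS hierarchy

Put $w(x)=1-\|x\|_2^2$. Let $\mathcal Q$ be the set of all $\sigma_0+w\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares; it is closed under sums and products. Let $\mathcal Q_t$ be the subset where both terms have degree at most $2t$. On the ball, the procedure of [2] computes
$$\mathrm{ub}_t=\inf\{c:\ c\pm(m_k-p)\in\mathcal Q_t\text{ for some }p\in\mathcal P^d_{n-1}\}$$
and a dual value $\mathrm{ub}'_t$, with $E(k,B)\le \mathrm{ub}'_t\le\mathrm{ub}_t\to E(k,B)$. For general moment problems, convergence rates are given in [3, 13]. Finite convergence is proved in [5] under optimality conditions at the optimizers, which are unknown here. We shall use two theorems instead.

- (Putinar [9]) A polynomial that is strictly positive on $B$ belongs to $\mathcal Q$.
- (Scheiderer [12]) On a nonsingular real affine surface with compact real locus, every nonnegative polynomial function is a sum of squares. In particular, a trivariate polynomial that is nonnegative on $\partial B$ is a sum of squares modulo $w$.

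## 3. Location of the Signatures

**Theorem 1.** For each $d\ge3$, there is $n_0(d)$ such that all signatures for $m_k$ on $B$ are supported on $\partial B$ whenever

1. two of the numbers $0,k_1,\dots,k_d$ differ by at most $2$, or
2. $n\ge n_0(d)$.

In these cases, $E(k,B)=E(k,\partial B)$.

If Condition 1 fails, the sorted exponents are at least $3,6,\dots,3d$. Hence it always holds when $n<3d(d+1)/2$.

Throughout this section, $E=E(k,B)$ and $D=\sum_jx_j\partial_j$.

### 3.1 Obstructions

For a Chebyshev polynomial $P$, let
$$\mathcal C=\{x\in B:\ |P(x)|=E,\ \nabla P(x)=0\}.$$
At $x\in\mathcal C$, the matrix $M(x)=-\operatorname{sgn}P(x)\,\nabla^2P(x)$ is positive semidefinite. This also holds if $x\in\partial B$, because the inward directions fill an open half-space.

An *obstruction* for $P$ is a finitely supported signed measure $\nu$ on $\mathcal C$, of total variation one, that has the sign of $P$ and annihilates $\mathcal P^d_{n-3}$.

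**Lemma 2.** If some Chebyshev polynomial has no obstruction, then there are a Chebyshev polynomial $P^*$ and $\varepsilon>0$ with
$$|P^*|\le E-\varepsilon w\quad\text{on }B. \tag{2}$$
By (1), all signatures then lie on $\partial B$.

*Proof.* The convex hull of the functionals $\operatorname{sgn}P(x)\,\delta_x$, $x\in\mathcal C$, is a compact subset of $(\mathcal P^d_{n-3})^*$ that avoids zero. So some $R\in\mathcal P_{n-3}^d$ satisfies $PR>0$ on $\mathcal C$. Choose an open set $U\supseteq\mathcal C\cap\{P=E\}$ on which $R$ has a positive lower bound.

We claim that $(E-P)/w$ has a positive lower bound on $\operatorname{int}B\setminus U$. Otherwise it tends to zero along points $y$ converging to some $x\notin U$. Then $P(x)=E$ and $\nabla P(x)\ne0$, so $x\in\partial B$ and $\nabla P(x)=\kappa x$ with $\kappa>0$. For $y$ close to $x$, this gives the contradiction
$$E-P(y)\ge P(y/\|y\|_2)-P(y)\ge\kappa w(y)/4.$$

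For small $\eta>0$ and $P^*=P-\eta wR$, it follows that $(E-P^*)/w$ has a positive lower bound on $\operatorname{int}B$. The same argument applies to $(E+P^*)/w$. ∎

**Lemma 3.** An obstruction $\nu$ for a reduced Chebyshev polynomial satisfies
$$\nu(m_k)=-\tfrac{n-2}{2}E,\qquad \nu(\partial_j^2m_k)\le0\quad(1\le j\le d), \tag{3}$$
$$-\nu\Big(\sum_jc_j\partial_j^2m_k\Big)\ge n(n-2)E\qquad\text{whenever all }c_j\ge1. \tag{4}$$

*Proof.* The polynomials
$$(n-2-D)P+2m_k,\qquad \partial_j^2(P-m_k),\qquad (n-D)(n-2-D)P$$
have degree at most $n-4$, so $\nu$ annihilates them. The first gives the equality in (3). The second gives $\nu(\partial_j^2m_k)=-\int M_{jj}\,d|\nu|$. The third gives $\int x^\top Mx\,d|\nu|=n(n-2)E$. Finally, $x^\top Mx\le\operatorname{tr}M\le\sum_jc_jM_{jj}$. ∎

### 3.2 Two close exponents

Write $x'=(x_2,\dots,x_d)$ and $x''=(x_3,\dots,x_d)$, and put $p=x_1x_2$ and $r=1-\|x''\|_2^2$.

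**Proposition 4.**

(a) If $k_1=\delta$ or $k_1-k_2=\delta$, where $\delta\in\{1,2\}$, then some Chebyshev polynomial has no obstruction.

(b) If $k_1=k_2$, then some Chebyshev polynomial has the form $G(p,x'')$, and all signatures lie on $\partial B$.

*Proof.* (a) Let $P_0$ be a reduced Chebyshev polynomial. We first bring it to a normal form.

Suppose that $k_1=\delta$. Write $P_0=A(x')+x_1^\delta H(x_1^2,x')$, with $A=0$ if $\delta=1$, and set
$$P=A(x')+x_1^\delta H(1-\|x'\|_2^2,x'),\qquad X=x_1\partial_1 .$$
The polynomial $P$ is even or odd in $x_1$, is monotone in $x_1\ge0$, and agrees with $P_0$ on $\{x_1=0\}$ and on $\partial B$. Hence $\|P\|_B\le E$.

Suppose instead that $k_1-k_2=\delta$. On $\partial B$,
$$x_1^3=rx_1-px_2,\qquad x_2^3=rx_2-px_1,\qquad x_2^2=r-x_1^2 .$$
These substitutions do not raise degrees. Leaving $m_k$ untouched, we use them to turn $P_0$ into
$$P=x_1G+x_2H\quad(\delta=1),\qquad P=G+x_1^2H\quad(\delta=2),$$
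where $G,H$ are polynomials in $(p,x'')$. Let $X=x_1\partial_1-x_2\partial_2$. If $p\neq0$, the curve $\tau\mapsto(e^\tau x_1,e^{-\tau}x_2,x'')$ meets $B$ in an arc with both ends on $\partial B$. Along it, $P$ has the form $ae^\tau+be^{-\tau}$ or $a+be^{2\tau}$, so $|P|$ is largest at an end. By continuity, $\|P\|_B\le E$.

In both situations, $P$ is a Chebyshev polynomial with $P-m_k\in\mathcal P^d_{n-2}$. Moreover, $X^2P=P$ if $\delta=1$, and $X^2P=2XP$ if $\delta=2$. Regarding $X$ as a vector field, we have on $\mathcal C$
$$XP=0,\qquad X^2P=-(\operatorname{sgn}P)X^\top MX,\qquad DXP=-(\operatorname{sgn}P)\,x^\top MX .$$
For $\delta=1$, the sign of $X^2P$ shows that $\mathcal C$ is empty. For $\delta=2$, we get $X^\top MX=0$, hence $MX=0$ and $DXP=0$ on $\mathcal C$. Since $Xm_k=2m_k$, the polynomial $(n-2-D)(P-XP/2)$ lies in $\mathcal P_{n-3}^d$. It equals $(n-2)P$ on $\mathcal C$, which excludes any obstruction.

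(b) A reduced Chebyshev polynomial that is symmetric in $x_1,x_2$ is a polynomial in $p$, $x_1^2+x_2^2$, and $x''$. Replacing $x_1^2+x_2^2$ by $r$ gives $G(p,x'')$. Every pair $(p,x'')$ with $2|p|\le r$ comes from a point of $\partial B$, so $|G|\le E$ at these pairs and $G$ is a Chebyshev polynomial.

Let $\mu$ be a signature and $\nu=w\mu$. Then $\nu$ annihilates $\mathcal P_{n-3}^d$. On its support, $2|p|<r$ and $G=E\operatorname{sgn}\nu$, so $\partial_pG=0$. Consider
$$R=\int_{-1}^1\frac{G(\tau r/2,x'')-G(p,x'')-(\tau r/2-p)\,\partial_pG(p,x'')}{(\tau r/2-p)^2}\,d\tau\ \in\mathcal P^d_{n-4}.$$
On $\operatorname{supp}\nu$ we have $R\operatorname{sgn}\nu\le0$, with equality only where $G(\cdot,x'')$ is constant. As $\nu(R)=0$, equality holds throughout.

Consequently, $G_0=G(0,x'')$ equals $E\operatorname{sgn}\nu$ on $\operatorname{supp}\nu$. Its gradient vanishes there, because $|G_0|\le E$ on $B$. Since $\deg G_0\le n-2$,
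$$0=\nu\big((n-2-D)G_0\big)=(n-2)E\,\|\nu\|.$$
Thus $w\mu=0$. ∎

### 3.3 Large degrees

For a homogeneous polynomial $h$, let $E(h)$ be the least norm on $B$ of a polynomial with leading form $h$. Multiplication by a monic univariate Chebyshev polynomial gives
$$E(x_1^ih)\le2^{1-i}E(h). \tag{5}$$

Let $k_1$ be the largest exponent and $n'=n-k_1$. If $k_1\le n'$, set $\rho_j^2=2k_j/n$ for all $j$. Otherwise, set $\rho_1=1$ and $\rho_j^2=k_j/n'$ for $j\ge2$. The usual restriction to a great circle yields
$$E\ge2\Lambda_k,\qquad\text{where }\Lambda_k=\prod_j(\rho_j/2)^{k_j}. \tag{6}$$
Indeed, the $\rho_j^2$ are at most $1$ and sum to $2$, so there are angles with $\sum_j\rho_j^2e^{2i\phi_j}=0$. The curve $x_j=\rho_j\cos(\theta+\phi_j)$ lies on $\partial B$. On it, a Chebyshev polynomial is a trigonometric polynomial whose top harmonic has amplitude $2\Lambda_k$.

For upper bounds, we estimate Hermite functions by Sonin's classical method. Put $\gamma_l=(l/2e)^{l/2}$, with $\gamma_0=1$.

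**Lemma 5.** There are an absolute constant $K$ and monic polynomials $q_l$ of degree $l$ such that $u_l(t)=|q_l(t)|e^{-t^2/2}/\gamma_l\le K$ on $\mathbb R$. Moreover, for each $\varepsilon>0$,
$$\sup\{u_l(t):\ l\ge0,\ 2l+\varepsilon n\le t^2\le n\}\to0\quad\text{as }n\to\infty. \tag{7}$$

*Proof.* Take $q_0=1$ and $q_1=t$. For $l\ge2$, let $H_{l-2}$ be the monic Hermite polynomial for the weight $e^{-t^2}$, and set
$$Q=t^2-2l+3,\qquad q_l=QH_{l-2},\qquad h=H_{l-2}e^{-t^2/2}.$$
Then $h''=Qh$. By parity, we only consider $t\ge0$.

The function $V=h'^2-Qh^2$ has derivative $-2th^2$ and tends to zero, so $0\le V\le V(0)$. Where $Q\ge0$, the function $h^2$ is convex and tends to zero. Hence $hh'\le0$ there, $h'^2$ is nonincreasing, and $Qh^2\le h'^2\le V(0)$. We conclude that
$$|Q|h^2\le V(0)\ \text{ everywhere},\qquad (h^2)'\le-2\sqrt Q\,h^2\ \text{ where }Q\ge0. \tag{8}$$
The second inequality shows that $|Qh|$ decreases for $t^2\ge4l$. The first then gives $|Qh|^2\le4lV(0)$ everywhere.

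Now $|H_{2j}(0)|=(2j)!/(4^jj!)$ and $H_{2j+1}'(0)=(2j+1)H_{2j}(0)$. Stirling's formula therefore gives $V(0)=O(\gamma_l^2/l)$, which proves $u_l\le K$.

For (7), integrate the second inequality of (8) from $t_0=(t^2-\varepsilon n/2)^{1/2}$ to $t$. On this interval $Q\ge\varepsilon n/2$, while $t-t_0\ge\varepsilon\sqrt n/4$ and $Q(t)\le2Q(t_0)$. Thus $u_l(t)\le2K\exp(-\varepsilon^{3/2}n/6)$. The cases $l=0,1$ are clear. ∎

The next lemma exhibits the cancellation that will contradict (4).

**Lemma 6.** Fix $d$. As $n\to\infty$ with $2\le k_j\le n/2$ for all $j$,
$$E\Big(\sum_jk_j^2\,m_k/x_j^2\Big)=o(n^2\Lambda_k).$$

*Proof.* By passing to subsequences, we may assume that $k_j/n\to\alpha_j$. Let $J=\{j:\alpha_j>0\}$. For a fixed multi-index $b\le k$, put $l=k-b$ and
$$F_b(x)=\prod_jn^{-l_j/2}q_{l_j}(\sqrt n\,x_j).$$
Its leading form is $m_k/m_b$, and
$$|F_b(x)|=\Gamma_b\,e^{-nw(x)/2}\prod_ju_{l_j}(\sqrt n\,x_j),\qquad
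\frac{\Gamma_b}{\Lambda_k}=\prod_j\Big(\frac{2en}{k_j}\Big)^{b_j/2}\Big(\frac{l_j}{k_j}\Big)^{l_j/2}. \tag{9}$$
In particular, $E(m_k/x_j^2)\le2eK^d(n/k_j)\Lambda_k$. Replacing each $(k_j/n)^2$ by $\alpha_j^2$ therefore costs $o(\Lambda_k)$. With
$$s=2\sum_{j\in J}x_j^2,\qquad s^*=\sum_{j\in J}\frac{\alpha_j^2}{2x_j^2},$$
it remains to prove that $E(m_ks^*)=o(\Lambda_k)$.

Fix an integer $L\ge1$. Let $b_j=2L+4$ for $j\in J$ and $b_j=0$ otherwise. Define homogeneous polynomials $\varphi,\psi$ by
$$\varphi=m_b\,s^*(1-ss^*)^L=m_bs^*+s\psi .$$
On the complex torus $|z_j|^2=\alpha_j/2$, $j\in J$, we have $s^*=\bar s$ and $|s|\le1$. So on this torus,
$$|\varphi|\le\Pi/\sqrt L,\qquad\text{where }\Pi=\prod_{j\in J}(\alpha_j/2)^{b_j/2}.$$

Let $r_j=\sqrt{2\alpha_j}$. Form $\Phi$ from $\varphi$ by replacing each power $x_j^i$ by $2(r_j/2)^iT_i(x_j/r_j)$. Every monomial of $\varphi$ contains all the variables indexed by $J$. Hence $\Phi$ has leading form $\varphi$, and its value at $(r_j\cos\theta_j)_j$ is the sum of the $2^{|J|}$ values of $\varphi$ at $(r_je^{\pm i\theta_j}/2)_j$.

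It follows that $\Psi=\Phi-(s-2)\psi$ has leading form $m_bs^*$ and satisfies $|\Psi|\le2^d\Pi/\sqrt L$ on
$$\mathcal K=\{x\in\partial B:\ x_j^2\le2\alpha_j\text{ for all }j\},$$
because $s=2$ there. By (7) and (9), $|F_b|/\Gamma_b$ is at most $K^d$ on $B$ and tends to zero uniformly on $B$ outside any neighborhood of $\mathcal K$. Also $\Gamma_b/\Lambda_k\to1/\Pi$. Therefore
$$\limsup\frac{E(m_ks^*)}{\Lambda_k}\le\limsup\frac{\|F_b\Psi\|_B}{\Lambda_k}\le\frac{(2K)^d}{\sqrt L}.$$
Letting $L\to\infty$ finishes the proof. ∎

**Proposition 7.** Fix $d\ge3$. Among the $k$ that fail Condition 1, only finitely many admit a reduced Chebyshev polynomial with an obstruction.

*Proof.* Suppose that there are infinitely many, with obstructions $\nu$. Order the exponents decreasingly, so that $k_d\ge3$ and $k_2\ge6$. Along a subsequence, either $n'\to\infty$, or $(k_2,\dots,k_d)$ is constant.

*Case 1: $n'\to\infty$.* Lemma 6 applies to $\tilde k=(\min\{k_1,n'\},k_2,\dots,k_d)$. With $i=k_1-\tilde k_1$, we have $\Lambda_k=2^{-i}\Lambda_{\tilde k}$ and
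$$(k_1/\tilde k_1)^2\,x_1^i\sum_j\tilde k_j^2\,m_{\tilde k}/x_j^2=\sum_jc_j\partial_j^2m_k\qquad\text{with all }c_j\ge1.$$
Call this form $h$. Since $k_1|\tilde k|/\tilde k_1\le2n$, Lemma 6 and (5) give $|\nu(h)|\le E(h)=o(n^2\Lambda_k)$. This contradicts (4) and (6).

*Case 2: $m_k=x_1^Ng(x')$ with $g$ fixed and $N\to\infty$.* Choose a real polynomial $\sum_ia_iz^i$ with $a_0=1$ and
$$|1-z|^{n'}\Big|\sum_ia_iz^i\Big|\le1.1\qquad\text{for }|z|=1.$$
A long Taylor section of $(1-\varrho z)^{-n'}$, with $\varrho<1$ close to $1$, has this property. For large $N$, the polynomial $p_N=2^{1-N}\sum_ia_iT_{N-2i}$ satisfies
$$p_N(t)=t^N-\tfrac{N-a_1}4t^{N-2}+\cdots,\qquad(1-t^2)^{n'/2}|p_N(t)|\le1.1\cdot2^{1-N-n'}\ \text{ on }[-1,1].$$

Write $x'=(1-x_1^2)^{1/2}\xi$ with $\|\xi\|_2\le1$. Set $v_j=n'\xi_j^2/k_j$ and $g_0=\prod_{j\ge2}(k_j/n')^{k_j/2}$. Since $\sum_{j\ge2}k_j(1-v_j)\ge0$ and $k_2\ge6$,
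$$|g(\xi)|/g_0\le\prod_{j\ge2}(v_je^{1-v_j})^{k_j/2}\le(v_2e^{1-v_2})^3\le1 .$$
As (6) reads $E\ge2^{1-n}g_0$, we get $\|p_N(x_1)g\|_B\le1.1E$. Next, consider the polynomial
$$F=p_{N-2}(x_1)\,g(x')\Big(1-\frac{4k_2}{5n'}\,\frac{1-x_1^2}{x_2^2}\Big)=p_{N-2}(x_1)(1-x_1^2)^{n'/2}g(\xi)\Big(1-\frac4{5v_2}\Big).$$
On $v\ge0$, the function $v^2e^{3(1-v)}|v-4/5|$ has its local maxima at $v=(27\pm\sqrt{249})/30$, with values below $0.36$ and $0.39$. Hence $\|F\|_B\le4\cdot1.1\cdot0.4\,E=1.76E$.

The leading form of $F$ is $x_1^{N-2}g$ plus a positive multiple of $\partial_2^2m_k$. By the inequality in (3), $\nu(x_1^{N-2}g)\ge\nu(F)\ge-1.76E$. The equality in (3) now gives
$$\tfrac{n-2}2E=-\nu(p_Ng)-\tfrac{N-a_1}4\,\nu(x_1^{N-2}g)\le\big(1.1+0.44(N-a_1)\big)E,$$
which is false for large $N$. ∎

*Proof of Theorem 1.* Under Condition 1, permute the variables and apply Proposition 4, together with Lemma 2 in case (a). For the remaining $k$ of large degree, apply Proposition 7 and Lemma 2. Finally, a signature supported on $\partial B$ shows that $E(k,\partial B)\ge E(k,B)$, and the reverse inequality is trivial. ∎

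## 4. Finite Convergence of the Computational Procedure

Putinar's theorem does not apply to $E\pm P$, because these polynomials have zeros. The results of Section 3 allow us to use Scheiderer's theorem on the sphere and then extend the certificate inwards. The extension is a variant of the so-called basic lemma on sums of squares, see [6, Chapter 9].

**Theorem 8.** Let $d=3$, and let $k$ satisfy one of the conditions of Theorem 1. Then $\mathrm{ub}_t=\mathrm{ub}'_t=E(k,B)$ for all sufficiently large $t$.

*Proof.* With $E=E(k,B)$, it suffices to find a Chebyshev polynomial $P$ such that both polynomials $F=E\pm P$ lie in $\mathcal Q$. By Section 3, either (2) is available or, up to a permutation, $k_1=k_2$.

In the first case, take $P=P^*$, so that $F\ge\varepsilon w$ on $B$. Scheiderer's theorem gives $F=\sigma+wh$ with $\sigma$ a sum of squares. For every $j$,
$$F=\|x\|_2^{2j}\sigma+wh_j,\qquad\text{where }h_j=h+\sigma\sum_{i=0}^{j-1}\|x\|_2^{2i}.$$
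The sequence $(h_j)$ is nondecreasing, and it is eventually positive at each $x\in B$:

- in the interior, it tends to $F/w\ge\varepsilon$;
- on $\partial B$, it tends to infinity where $\sigma>0$;
- at a zero $x\in\partial B$ of $\sigma$, we have $\nabla\sigma(x)=0$, so $h(x)$ is the radial limit of $F/w$ and is at least $\varepsilon$.

By compactness, some $h_j$ is positive on $B$. Putinar's theorem gives $h_j\in\mathcal Q$, whence $F\in\mathcal Q$.

In the second case, take $P=G(x_1x_2,x_3)$ from Proposition 4(b). Write $F$ as a sum of squares on $\partial B$, and average over the sign changes of $x_1+x_2$ and $x_1-x_2$. With
$$g_\pm=1-x_3^2\pm2x_1x_2=w+(x_1\pm x_2)^2,$$
we obtain sums of squares $\sigma_{ij}$ such that
$$F=\sum_{i,j\in\{0,1\}}g_+^ig_-^j\,\sigma_{ij}(g_+,g_-,x_3)\quad\text{on }\partial B.$$
Both sides are polynomials in $(x_1x_2,x_3)$ that agree on a planar set with nonempty interior, so they are identical. Since $g_\pm\in\mathcal Q$, we get $F\in\mathcal Q$. ∎

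## 5. New Explicit Results

The polynomials found in [2, 14] reduce to univariate Chebyshev polynomials on coordinate circles of the sphere, or on edges of the simplex. For $x_1^2x_2^2x_3^N$, we show that this pattern persists in every degree.

### 5.1 A polynomial of Zolotarev type

In this subsection, $\|\cdot\|$ is the uniform norm on $[-1,1]$.

**Lemma 9.** For $n\ge5$, there is a unique $Z_n\in\mathcal P_n$ with the parity of $n$ such that
$$\|Z_n\|=Z_n(1)=1,\qquad Z_n'(1)=(n-2)^2,$$
and $Z_n(t_j)=(-1)^j$ at some points $1>t_2>\dots>t_{n-2}>-1$. Its coefficient $\lambda_n$ on $t^n$ is positive.

*Proof.* Maximize the coefficient on $t^n$ over all $Z=T_{n-2}+(1-t^2)^2W$ with $W\in\mathcal P_{n-4}$ and $\|Z\|\le1$. By averaging, we can choose a maximizer with the parity of $n$.

Suppose that the alternation fails. Then some monic $W_1$ of degree $n-4$ has the sign opposite to $Z$ at all extremal points in $(-1,1)$. To build it, put a zero between consecutive extremal points of opposite signs, a zero at $2$ if the rightmost one is a maximum, and all remaining zeros at $-2$. Since $Z'(\pm1)\neq0$, adding a small positive multiple of $(1-t^2)^2W_1$ preserves the constraint. This contradicts maximality.

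For any $Z$ as in the statement, Rolle's theorem supplies further critical points $t_1\in(t_2,1)$ and $t_{n-1}\in(-1,t_{n-2})$. Thus $t_1,\dots,t_{n-1}$ are all the zeros of $Z'$, and $t_{n-j}=-t_j$. In other words,
$$Z'=n\lambda_n(t^2-t_1^2)\,\omega,\qquad\text{where }\omega=\prod_{j=2}^{n-2}(t-t_j), \tag{10}$$
and $\lambda_n>0$ because $Z'(1)>0$.

Let $y\in\mathcal P_n$ have the parity of $n$. Summing the residues of $y/((1-t^2)^2\omega)$ gives
$$\operatorname{coeff}_{t^n}(y)=\sum_{j=2}^{n-2}\frac{(-1)^jy(t_j)}{|\omega'(t_j)|(1-t_j^2)^2}+\frac{y'(1)-\beta y(1)}{2\omega(1)},\qquad\beta=1+\sum_{j=2}^{n-2}\frac1{1-t_j^2}. \tag{11}$$
Given two solutions, apply the formula of each to the other. Their leading coefficients coincide, and so do their values at the $t_j$. They also agree to first order at $\pm1$, hence they are equal. ∎

The key to optimality is that the $t_j$ are closer to the origin than the critical points of $T_{n-2}$.

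**Lemma 10.** For $2\le j\le n-2$, one has $|t_j|\le\big|\cos\frac{(j-1)\pi}{n-2}\big|$.

*Proof.* Write $Z=Z_n$, $t_j=\cos\theta_j$, and $v_j=\sin^2\theta_j$. By symmetry, it suffices to treat $j\le n/2$. The function
$$\Theta(\theta)=\frac{\sin\theta\,|Z'(\cos\theta)|}{\sqrt{1-Z(\cos\theta)^2}}$$
satisfies $\int_{\theta_j}^{\pi/2}\Theta=(n/2-j)\pi$ for $2\le j\le n/2$. The Bernstein–Szegő inequality $\Theta\le n$ therefore gives $\theta_j\le j\pi/n$ for these $j$.

*Step 1: the case $j=2$.* For $n=5$, we have $Z=T_3+\lambda_5t(1-t^2)^2$. So $t_2$ minimizes
$$\frac{1-T_3(t)}{t(1-t^2)^2}=\Big(\frac{1+2t}{1+t}\Big)^2\frac1{t(1-t)} \tag{12}$$
on $(0,1)$. This function increases on $[1/2,1)$, so $t_2\le1/2$.

Let $n\ge6$. In the variable $v=1-t^2$, the equality $Z(t_2)=Z(1)$ reads
$$\int_0^{v_2}(v_1-v)(v_2-v)\chi\,dv=0,\qquad\text{where }\chi=t^{-1}\prod_{j=3}^{n-3}(t-t_j).$$
The weight $\chi$ is positive and nonincreasing in $v$, which implies $v_1\le v_2/3$. Now compare
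$$(n-2)^2=Z'(1)=n\lambda_n\prod_{1\le j<n/2}v_j,\qquad n^2=T_n'(1)=n2^{n-1}\prod_{1\le j<n/2}\sin^2\frac{j\pi}n .$$
Using $\lambda_n\le2^{n-1}$, and $\theta_j\le j\pi/n$ for $j\ge3$, we find
$$v_2\ge\sqrt{3v_1v_2}\ge\sqrt3\,\Big(1-\frac2n\Big)\sin\frac\pi n\,\sin\frac{2\pi}n\ge\sin^2\frac\pi{n-2}.$$
The last step is an equality for $n=6$. For $n\ge7$, it follows from $\sin\frac\pi n\ge(1-\frac2n)\sin\frac\pi{n-2}$ and $2\sqrt3\,(5/7)^3\cos(\pi/7)>1$.

*Step 2: the other indices.* The even polynomial $(n-2)^2(1-Z^2)-(1-t^2)Z'^2$ is divisible by $\omega^2$. It is also divisible by $(1-t^2)^2$, since it would vanish identically with $T_{n-2}$ in place of $Z$. Comparing degrees and leading coefficients, we find a real $\zeta$ such that
$$(n-2)^2(1-Z^2)-(1-t^2)Z'^2=4(n-1)\lambda_n^2\,\omega^2(1-t^2)^2(t^2-\zeta). \tag{13}$$
So $\Theta-(n-2)$ has the sign of $\zeta-\cos^2\theta$. As $\theta$ decreases from $\pi/2$, the function
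$$I(\theta)=\int_\theta^{\pi/2}\big(\Theta-(n-2)\big)$$
first increases and then decreases, either phase being possibly empty. Its values at the nodes are $I(\theta_j)=(n-2)\theta_j-(j-1)\pi$. We have $I(\pi/2)=0$, and $I(\theta_2)\ge0$ by Step 1. Hence $I(\theta_j)\ge0$ for $2\le j\le n/2$. ∎

**Remark.** Like Zolotarev's polynomials, $Z_n$ is given by an elliptic integral. Set
$$Y(t)=(t^2-t_1^2)^2+4(n-1)n^{-2}(1-t^2)(t^2-\zeta).$$
By (10) and (13), $(n-2)^2(1-Z_n^2)=n^2\lambda_n^2\omega^2(1-t^2)Y$. We have $|Z_n(t_1)|<1$, since $t_1$ is a strict local minimum and $Z_n\ne T_n$. Thus $Y>0$ on $[-1,1]$, and integration gives
$$Z_n(t)=\cos\Big((n-2)\int_t^1\frac{(u^2-t_1^2)\,du}{\sqrt{(1-u^2)Y(u)}}\Big).$$
The integral is elliptic in the variable $u^2$.

### 5.2 The euclidean ball

**Theorem 11.** Let $N\ge1$, $n=N+4$, and $W_n=(Z_n-T_{n-2})/(1-t^2)^2$. Then
$$E((2,2,N),B)=\frac1{4\lambda_n},$$
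and one Chebyshev polynomial is
$$P(x)=\frac{T_{n-2}(x_3)+4x_1^2x_2^2\,W_n(x_3)}{4\lambda_n}.$$

*Proof.* The leading form of $P$ is $x_1^2x_2^2x_3^N$. On $B$, we have $0\le4x_1^2x_2^2\le(1-x_3^2)^2$. So $4\lambda_nP(x)$ lies between $T_{n-2}(x_3)$ and $Z_n(x_3)$, and $\|P\|_B\le1/(4\lambda_n)$.

For the lower bound, we first show that every $A\in\mathcal P_{n-2}$ with the parity of $n$ satisfies
$$A'(1)-\beta A(1)\le\big((n-2)^2-\beta\big)\|A\|. \tag{14}$$
Formula (11) remains valid with the nodes $\eta_j=\cos\frac{(j-1)\pi}{n-2}$ in place of the $t_j$, and with the corresponding constant $\beta_0$ in place of $\beta$. Applied to $A$, it expresses $A'(1)-\beta_0A(1)$ as a positive combination of the values $(-1)^{j-1}A(\eta_j)$. These values all equal one for $A=T_{n-2}$, which proves (14) with $\beta_0$ in place of $\beta$. Lemma 10 gives $\beta\le\beta_0$. Adding $(\beta_0-\beta)A(1)\le(\beta_0-\beta)\|A\|$ yields (14).

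Now let $\tilde P$ be a reduced Chebyshev polynomial that is symmetric in $x_1,x_2$, and let $E$ be its norm. It is a polynomial in $x_1^2+x_2^2$, $x_1^2x_2^2$, and $x_3$. Consider
$$A(t)=\tilde P\big(\sqrt{1-t^2},0,t\big),\qquad y(t)=\tilde P\Big(\sqrt{\tfrac{1-t^2}2},\sqrt{\tfrac{1-t^2}2},t\Big).$$
Both are polynomials with the parity of $n$ and norm at most $E$. Moreover, $\deg A\le n-2$, the coefficient of $y$ on $t^n$ is $1/4$, and $(1-t^2)^2$ divides $y-A$. By (11) and (14),
$$\frac14\le E\Bigg(\sum_{j=2}^{n-2}\frac1{|\omega'(t_j)|(1-t_j^2)^2}+\frac{(n-2)^2-\beta}{2\omega(1)}\Bigg)=E\lambda_n,$$
where the equality is (11) applied to $Z_n$. ∎

For $N=1$, the number $\lambda_5$ is the minimum of (12), and we recover [2, Theorem 10]. For $N=2$, one has $\lambda_6=18$, which gives the value $1/72$ of [14].

When the two equal exponents are odd, the answer is elementary. The case $q=1$ of the next formula holds for every $N$ and belongs to the family treated in [7].

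**Theorem 12.** Let $q\ge3$ be odd. For all sufficiently large $N$, with $n=N+2q$,
$$E((q,q,N),B)=\frac{2^{1-n-q}}{\cos^n(\pi/2n)}.$$

*Proof.* Denote the right-hand side by $a$. The polynomial $C_n(t)=T_n(t\cos(\pi/2n))$ vanishes at $\pm1$, equioscillates at $n-1$ points of $(-1,1)$, and has leading coefficient $2^{-q}/a$.

Restrict a reduced Chebyshev polynomial to $x_1=x_2=\sqrt{(1-t^2)/2}$, $x_3=t$. The result is a polynomial $y$ of degree $n$, with leading coefficient $-2^{-q}$, that vanishes at $\pm1$. If $\|y\|<a$, then $y+aC_n$ would be a nonzero polynomial of degree less than $n$ with $n$ zeros. This proves the lower bound.

For the upper bound, we construct $A\in\mathcal P_{n-2}$ such that
$$(1-t^2)^q\ \text{ divides }\ C_n-A,\qquad\|A\|\le\frac q{q-1}. \tag{15}$$
For $i=1,\dots,q$, let $\tau_i=i/(q+1)$, and choose integers $l_i\equiv n\pmod 2$ with $l_i/n\to\tau_i$. Substitute $t=1-z/n^2$. Locally uniformly in $z\in\mathbb C$,
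$$C_n(t),\ C_{n-2}(t)\to\cos\sqrt{2z+\pi^2/4},\qquad T_{l_i}(t)\to\cos(\tau_i\sqrt{2z}).$$
The first $q$ Taylor coefficients of the functions $\cos(\tau_i\sqrt{2z})$ form a scaled Vandermonde matrix, which is invertible. So there are $\varepsilon_i\to0$ such that $A=C_{n-2}+\sum_i\varepsilon_iT_{l_i}$ has the same first $q$ Taylor coefficients as $C_n$ at $t=1$. By parity, the same holds at $t=-1$. Since $\|A\|\le1+o(1)$, we obtain (15) for large $n$.

Let $s=2x_1x_2/(1-x_3^2)$, so that $|s|\le1$ in the interior of $B$, and set
$$P=-a\big[(s-s^q)A(x_3)+s^qC_n(x_3)\big].$$
By (15) and $A(\pm1)=0$, this is a polynomial with leading form $x_1^qx_2^qx_3^N$. Finally,
$$\frac{|P|}a\le\frac q{q-1}\big(|s|-|s|^q\big)+|s|^q=\frac{q|s|-|s|^q}{q-1}\le1 .$$
This proves the upper bound. ∎

### 5.3 The simplex

**Corollary 13.**

(a) For every $N\ge1$, one has $E((N,1,1),S)=1/(4\lambda_{2N+4})$, and one Chebyshev polynomial is
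$$P(x)=\frac{T_{N+1}(2x_1-1)+4x_2x_3\,W_{2N+4}(\sqrt{x_1})}{4\lambda_{2N+4}}.$$

(b) Let $d\ge3$. If two of the numbers $0,k_1,\dots,k_d$ differ by at most $1$, or if $2n\ge n_0(d)$, then all signatures for $m_k$ on $S$ lie on the face $x_1+\dots+x_d=1$.

*Proof.* Apply Theorems 11 and 1 to $m_{2k}$ and use Section 2.2. In (a), note that $W_{2N+4}$ is even and that $T_{2N+2}(\sqrt{x_1})=T_{N+1}(2x_1-1)$. ∎

The case $N=2$ of (a) is the problem solved in [2, Theorem 11]. The cases $N=3,4$ give exact descriptions of two entries of [2, Table 3] that could not be certified numerically there.

## 6. Conclusion

The two explicit cases of [2] belong to one infinite family, and the sphere conjecture can fail for at most finitely many monomials in each dimension. We have not proved the conjecture in full. The threshold $n_0(d)$ comes from a compactness argument and is not explicit, and $x_1^9x_2^6x_3^3$ is the first monomial outside Condition 1. We also give no explicit value for the level $t$ in Theorem 8 or for the threshold on $N$ in Theorem 12. For an individual remaining monomial, it would suffice by (4) to find $c_j\ge1$ with $E(\sum_jc_j\partial_j^2m_k)<n(n-2)E(k,B)$, an inequality that the procedure of [2] is well suited to test.
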